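# The storage needed to solve the indefinite trust-region subproblem in one Lanczos pass

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lanczos method of Gould, Lucidi, Roma and Toint for the trust-region subproblem must either keep all of its Lanczos vectors or generate them twice. We show that, in exact arithmetic and given a bound on the size of the data, a single pass with $O(\log^2(1/\epsilon))$ stored vectors matches its model value to a scaled accuracy $\epsilon$. This holds at every step, for indefinite Hessians, and arbitrarily close to the hard case. If a bound $\kappa\ge1/\epsilon$ on the conditioning is known, $O(\sqrt{\log(1/\epsilon)\log\kappa})$ vectors also suffice. The smaller of these two orders is necessary for deterministic methods that build their vectors from the gradient and use no extra Hessian products. Allowing $t<\log(1/\epsilon)$ extra products divides the first order by $t+1$, and this too is optimal for such methods. With one random vector, the upper bounds extend to global minimization in the hard case.

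## 1 Introduction

Each iteration of a trust-region method minimizes a quadratic model, which need not be convex, within a ball. For large problems this is usually done in a Krylov space. Steihaug (1983) and Toint (1981) stop the conjugate-gradient method at the boundary. The generalized Lanczos trust-region (GLTR) method of Gould, Lucidi, Roma and Toint (1999) goes on, solving a tridiagonal subproblem at each step. Their central results, Theorems 5.7 and 5.8, say that this gives a global minimizer once the Krylov space is invariant, provided that in the hard case the process is restarted until the leftmost eigenvalue appears.

Those theorems express the solution in terms of all the Lanczos vectors of one or two blocks. After $k$ steps one must therefore have stored $k$ vectors, or else double the number of Hessian products by running the recurrence again. In the hard case, each restart also needs the earlier vectors for orthogonalization. Later analyses (Zhang, Shen and Li, 2017, Carmon and Duchi, 2018, Jia and Wang, 2021) bound the number of steps, but leave this cost as it was.

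There are several ways to save storage. Restarted methods (Hager, 2001, Zhang and Shen, 2018) give up the GLTR iterates. Multi-shift conjugate gradients (Frommer and Maass, 1999, Dussault, Migot and Orban, 2024) keep vectors for each member of a prescribed list of multipliers. The work closest to ours is that of Casulli and Simunec (2024), who compress the Lanczos basis onto a rational Krylov space in order to apply a given matrix function, and of Casulli, Kressner and Shao (2026), who use such compression for eigenvalue problems. Al Daas and Gould (2025) deduce from the bounds of Beckermann and Townsend (2017) that trust-region solutions lie near a subspace whose dimension grows with the logarithm of the condition number, and they look for it with a matrix factorization.

The indefinite subproblem has a further difficulty. Neither the multiplier nor the leftmost Ritz value is known until the last step, and the two may be arbitrarily close. Nevertheless, we show that a single pass attains the GLTR model value to accuracy $\epsilon$ with a number of vectors that depends on $\epsilon$ alone. For deterministic methods that work from the gradient, we determine the least such number, up to a constant factor, as

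$$\min\Big\{\log^2(1/\epsilon),\ \sqrt{\log(1/\epsilon)\log\kappa}\Big\},$$

where $\kappa\in[1/\epsilon,\infty]$ is a known bound on the conditioning. We also find how storage may be traded for a few extra products. We assume exact arithmetic and a known bound on the size of the data, and we do not count scalar work. We know of no earlier upper or lower bounds of this kind for the indefinite subproblem.

Section 2 recalls the problem and the theorems to be improved, and Section 3 states our results. Section 4 prepares the tools for the methods of Section 5. The lower bound is proved in Section 6, and Section 7 lists what remains open.

## 2 The subproblem and its solution by the Lanczos method

Let $H$ be a symmetric $n$ by $n$ matrix, and let $g\ne0$. The problem is to

$$\operatorname*{minimize}_{s\in\mathbf R^n}\quad q(s)=\langle g,s\rangle+\tfrac12\langle s,Hs\rangle\quad\text{subject to}\quad\|s\|\le\Delta, \tag{2.1}$$

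where the norm is Euclidean. An $M$-norm constraint reduces to this under $s\mapsto M^{1/2}s$. In the original variables, each product with $H$ is then accompanied by a solve with $M$, and the recurrence needs a fixed number of additional vectors.

We write $q_*$ for the optimal value, $-\theta$ for the leftmost eigenvalue of $H$, and $d$ for the number of distinct eigenvalues. We suppose that we know a number

$$\Lambda\ge\|H\|+\|g\|/\Delta. \tag{2.2}$$

**Theorem 2.1** (Gay, 1981, Sorensen, 1982) A feasible $s_*$ solves (2.1) if and only if $(H+\lambda_*I)s_*=-g$ and $\lambda_*(\|s_*\|-\Delta)=0$ for some $\lambda_*\ge\max(0,\theta)$.

If $u$ is a unit eigenvector for $-\theta$, it follows that

$$\lambda_*-\theta\ge|\langle u,g\rangle|/\Delta. \tag{2.3}$$

The problem is in the *easy case* if $\langle u,g\rangle\neq0$ for some such $u$, and in the *hard case* otherwise.

The Lanczos process starts from $\gamma_0=\|g\|$, $q_0=0$ and $q_1=g/\gamma_0$. Its $j$-th step uses one product with $H$ to obtain

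$$Hq_j=\gamma_{j-1}q_{j-1}+\delta_jq_j+\gamma_jq_{j+1}. \tag{2.4}$$

It *terminates* when $\gamma_j=0$, which happens for some $j\le d$, and we then set $q_{j+1}=0$. The matrix $Q_j=(q_1\cdots q_j)$ has orthonormal columns, and $T_j=Q_j^THQ_j$ is tridiagonal. Its leftmost eigenvalue is written $-\theta_j$, so that $\theta_1\le\theta_2\le\cdots\le\theta$. For $\xi>\theta_j$ let

$$x_j(\xi)=-\gamma_0(T_j+\xi I)^{-1}e_1,$$

whose norm is strictly decreasing in $\xi$.

The GLTR iterate $s_j=Q_jh_j$ minimizes $q$ over the feasible points in the range of $Q_j$. Its multiplier satisfies $\lambda_j>\theta_j$ (Gould et al., 1999, Theorem 5.5), so $h_j=x_j(\lambda_j)$. If $\lambda_j>0$, then $\Delta=\|h_j\|\le\gamma_0/(\lambda_j-\theta_j)$. Hence $\lambda_j\le\Lambda$ in all cases.

**Theorem 2.2** (Gould et al., 1999, Theorems 5.7 and 5.8) Suppose that the process terminates at step $k$. In the easy case, $s_k$ solves (2.1). In the hard case, restart the process, each time orthogonally to all earlier vectors, until a block yields a unit eigenvector $u$ for $-\theta$. If $\lambda_k\ge\theta$, then $s_k$ solves (2.1). Otherwise $Q_kx_k(\theta)+\alpha u$ does, where $\alpha$ places this point on the boundary.

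## 3 Lanczos methods with bounded storage

A *method with storage $m$* has $m$ registers, each holding an $n$-vector. Initially one holds $g$ and the others hold zero. The method may overwrite a register by a linear combination of registers, or by the product of $H$ with a register. It may take inner products of registers and compute freely with scalars. It returns the contents of one register. Both forms of GLTR are of this kind, as are restarted, multi-shift and compressed variants started from $g$.

Throughout, $0<\epsilon\le\frac12$, $L=\ln(1/\epsilon)$ and $t\ge0$ is an integer. The constants in $O(\cdot)$ are absolute.

**Theorem 3.1** Suppose that (2.2) holds. There are deterministic methods that run the Lanczos process once, may be stopped after any step $k$ without notice, and return a feasible $s$ as follows.

1. For every problem (2.1), they achieve
$$q(s)\le q(s_k)+\epsilon\Lambda\Delta^2 \tag{3.1}$$
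with at most $k+t$ products and storage $O\big(L+L^2/(t+1)\big)$.
2. If $\lambda_*-\theta\ge\Lambda/\kappa$ for a known $\kappa\ge1/\epsilon$, they achieve (3.1) with $k$ products and storage $O\big(\min\{L^2,\sqrt{L\ln\kappa}\}\big)$.
3. For every problem (2.1), they achieve $s=s_k$ with at most $k+t$ products and storage $\lceil k/(t+1)\rceil+3$.

The condition number of $H+\lambda_*I$ in part 2 is at most $2\kappa$. Since (3.1) holds at every $k$, any bound on $q(s_k)-q_*$ carries over with the extra term $\epsilon\Lambda\Delta^2$. At termination in the easy case, $q(s_k)=q_*$. Even then, the storage cannot be reduced much.

**Theorem 3.2** Let $1/\epsilon\le\kappa\le\infty$, and let $N$ be a positive integer with

$$N\le\min\big\{L^2/3600,\ \sqrt{L\ln\kappa}/19\big\}.$$

Let $k=N+1$ or, if $\kappa=\infty$, let $k$ be any integer larger than $N$. There are $N$ easy-case problems, with $\Delta=1$, $\Lambda=3$ and $\lambda_*-\theta\ge\Lambda/\kappa$, on which the Lanczos process terminates at step $k$ and for which the following holds. If a deterministic method with storage $m$ returns a feasible point satisfying (3.1) on each of them within $k+t$ products, then

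$$(m+2)(t+1)\ge N.$$

Thus, for small $\epsilon$, part 2 of Theorem 3.1 is optimal up to a constant factor, and so is part 1 when $t+1\le L$. Taking $N=k-1$, $\kappa=\infty$ and $\epsilon$ sufficiently small shows that part 3 is optimal to within six vectors.

Our last result replaces the restarts of Theorem 2.2. It needs no reorthogonalization, and no way of recognizing the leftmost eigenvalue.

**Theorem 3.3** Suppose that $n\ge3$, that (2.2) holds, and that a method may also draw one vector uniformly from the unit sphere. In both the easy and the hard case, one can compute

1. with probability one, a feasible $s$ with $q(s)\le q_*+\epsilon\Lambda\Delta^2$, using at most $d+t$ products and storage $O\big(L+L^2/(t+1)\big)$;
2. with probability at least $1-\beta$, for given $\beta\in(0,1)$, such an $s$ using at most $d$ products and storage $O\big(\min\{L^2,\sqrt{L\ln(n/(\beta\epsilon))}\}\big)$;
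3. with probability one, an exact solution of (2.1), using at most $2d+t$ products and storage $2\lceil d/(t+1)\rceil+3$.

## 4 Recovering many vectors from a few

Given the stored vectors, let $\mathcal R_i$ be the span of their products with $I,H,\dots,H^i$. We call the members of $\mathcal R_t$ *recoverable*. Such a vector has the form $\sum_{i=0}^tH^iv_i$, where each $v_i$ is a combination of stored vectors. Horner's rule forms it with $t$ products and two work registers. Whenever we show below that a vector is recoverable, the proof also gives its coefficients in terms of the scalars $\delta_j$ and $\gamma_j$.

The simplest use of this idea combines checkpointing of the recurrence (see Chen, 2024, Section 6.3.1) with the splitting of a polynomial used by Paterson and Stockmeyer (1973).

**Proof of Theorem 3.1, part 3.** Store $q_j$ for $j=1,\ 1+(t+1),\ 1+2(t+1),\dots$, up to $k$. Each $q_j$ is a polynomial in $H$, of exact degree $j-1$, applied to $g$. Multiplying the stored vectors by $I,\dots,H^t$ gives a polynomial of every degree from $0$ to $k-1$. So the whole range of $Q_k$ is recoverable. Three further registers serve for (2.4), and afterwards for Horner's rule. □

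To remove the dependence on $k$, we expand about nearby shifts.

**Lemma 4.1** Suppose that $(T+\xi I)y=b$ and that $A=T+\sigma I$ is nonsingular. Let $F=(\sigma-\xi)A^{-1}$. Then

$$y-F^ry=\sum_{i=1}^{r}(\sigma-\xi)^{i-1}A^{-i}b.$$

**Proof.** We have $(I-F)y=A^{-1}b$. Multiply by $I+F+\cdots+F^{r-1}$. □

A *segment* is a set $S=\{f,\dots,l\}$ of consecutive indices in $\{1,\dots,k\}$. Let $T_S$ be the corresponding principal submatrix of $T_k$, and let $Q_S=(q_f\cdots q_l)$. Vectors on $S$ are indexed from $f$ to $l$. Fix a shift $\sigma$. For $b\in\mathbf R^S$, define $y=Gb$ by $y_{f-1}=y_f=0$ and

$$\gamma_jy_{j+1}=b_j-(\delta_j+\sigma)y_j-\gamma_{j-1}y_{j-1}\qquad(f\le j<l). \tag{4.1}$$

Let $z$ solve (4.1) with $b=0$, $z_{f-1}=0$ and $z_f=1$.

The $j$-th entries of $G^ie_f$ and $G^iz$ are known by step $j$, and do not depend on $l$. Hence $Q_SG^ie_f$ and $Q_SG^iz$ can be accumulated as running sums, one register each, without knowing where the segment will end.

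**Lemma 4.2** Suppose that $A=T_S+\sigma I$ is nonsingular, and that we have stored $q_l$, $q_{l+1}$ and

$$Q_SG^ie_f\quad\text{and}\quad Q_SG^{i-1}z\qquad\text{for the positive }i\in\{r,\ r-(t+1),\ r-2(t+1),\dots\}. \tag{4.2}$$

Then $Q_SA^{-i}e_f$ and $Q_SA^{-i}e_l$ are recoverable for $1\le i\le r$.

**Proof.** By (4.1), $AGb=b+ce_l$ for a scalar $c$ that depends on $b$. Likewise $Az=c_0e_l$, and $c_0\ne0$ since $A$ is nonsingular. Thus $A^{-1}e_l=z/c_0$ and $A^{-1}b=Gb-(c/c_0)z$. By induction, $A^{-i}e_f$ and $A^{-i}e_l$ lie in the span of $G^je_f$ and $G^{j-1}z$ for $1\le j\le i$.

Now let $y=Gb$. Since $y_f=0$, (2.4) gives

$$(H+\sigma I)Q_SGb=Q_Sb+cq_l+\gamma_ly_lq_{l+1}.$$

So $Q_SGb\in\mathcal R_j$ implies $Q_Sb\in\mathcal R_{j+1}$. Every $i\in\{1,\dots,r\}$ is at most $t$ below an index in (4.2). Hence all the vectors $Q_SG^ie_f$ and $Q_SG^{i-1}z$ with $1\le i\le r$ lie in $\mathcal R_t$. □

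## 5 The one-pass methods

In Sections 5.1 and 5.2 we scale the problem so that $\Lambda=\Delta=1$. Then $\|H\|+\|g\|\le1$, and $q$ is 1-Lipschitz on the unit ball.

### 5.1 Storage that depends only on the accuracy

An expansion about $\sigma$ converges quickly only while $\sigma$ is well separated from $\theta_j$. We therefore pass from coarse to fine expansions as $\theta_j$ approaches a candidate multiplier. The dyadic arrangement is borrowed from fast multipole methods (Greengard and Rokhlin, 1987).

Let $D=\lceil\log_2(16/\epsilon)\rceil$ and $\eta=2^{-D}\le1/32$. The *grid points* are $\eta,2\eta,\dots,1$. A *cell* is an interval $C=(\sigma-w,\sigma]\subseteq(0,1]$, where $w\in\{1,\frac12,\dots,\eta\}$ and $\sigma$ is a multiple of $w$. Its parent $C^+$ is the cell of width $2w$ that contains it. Define the threshold

$$\tau(C)=\begin{cases}\sigma-2w&\text{if }w>\eta,\\ \sigma&\text{if }w=\eta,\end{cases}$$

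and put $\tau(C^+)=-\infty$ when $w=1$. Then $\tau(C^+)<\tau(C)$. As $\theta_j$ is nondecreasing,

$$S(C)=\{j\le k:\ \tau(C^+)\le\theta_j<\tau(C)\}$$

is a segment or is empty.

> **Algorithm 5.1: One pass with dyadic cells**
>
> Store $q_1$. For $j=1,2,\dots$, until told to stop:
>
> 1. Perform the Lanczos step (2.4), and compute $\theta_j$.
> 2. Release the registers of every cell with $\sigma\le\theta_j-\eta$.
> 3. For each cell $C$ with $j\in S(C)$, update the running sums (4.2), using $r=D$ and the right endpoint $\sigma$ of $C$ as the shift. Overwrite the cell's copies of $q_l$ and $q_{l+1}$ by $q_j$ and $q_{j+1}$.
>
> On stopping, form $s=Q_ky$ by Horner's rule, where $y$ is constructed in the proof below.

A cell of width $w<1$ holds registers at step $j$ only if $\theta_j\ge\tau(C^+)\ge\sigma-4w$ and $\sigma>\theta_j-\eta\ge\theta_j-w$. The interval $(\theta_j-w,\theta_j+4w]$ contains five multiples of $w$. So at most $5D+1$ cells hold registers at once, and the storage is at most

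$$(5D+1)\Big(2\Big\lceil\frac{D}{t+1}\Big\rceil+2\Big)+4. \tag{5.1}$$

**Lemma 5.1** Let $\xi>\theta_k-\eta$ be a grid point, and suppose that $p$ is the largest index $j\le k$ with $\theta_j<\xi$. Let $y\in\mathbf R^p$ satisfy $(T_p+\xi I)y\in\operatorname{span}\{e_1,e_p\}$. Then $q_{p+1}$ is stored, and there is a vector $\tilde y=y-e$ such that $Q_p\tilde y$ is recoverable and

$$\|\tilde y\|\le\|y\|,\qquad\|e\|\le\eta\|y\|,\qquad\langle e,(T_p+\xi I)e\rangle\le4\eta^2\|y\|^2. \tag{5.2}$$

**Proof.** The cells containing $\xi$ are nested, and none has been released. The smallest has threshold $\xi$. Their segments therefore partition $\{1,\dots,p\}$, and the one ending at $p$ supplies $q_{p+1}$.

Consider a nonempty segment $S=\{f,\dots,l\}$ belonging to one of these cells. Since $T_p$ is tridiagonal, $(T_S+\xi I)y_S\in\operatorname{span}\{e_f,e_l\}$. Since $\theta_l<\tau(C)$, we have $A=T_S+\sigma I\succ(\sigma-\tau(C))I\succeq0$. Let $F=(\sigma-\xi)A^{-1}$. If $w=\eta$, then $\sigma=\xi$ and $F=0$. Otherwise $A\succ2wI$ and $0\le\sigma-\xi<w$. In both cases $0\preceq F\preceq\frac12I$.

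Define $e$ on this segment by $e_S=F^Dy_S$. By Lemmas 4.1 and 4.2, $Q_S\tilde y_S$ is recoverable. The first two bounds in (5.2) hold on each segment, and hence overall. Moreover,

$$\langle e_S,(T_S+\xi I)e_S\rangle\le\langle e_S,Ae_S\rangle=(\sigma-\xi)\langle y_S,F^{2D-1}y_S\rangle\le2\eta^2\|y_S\|^2.$$

Let $e'$ be $e$ with its sign reversed on every other nonempty segment. Only adjacent segments are coupled, so

$$\langle e,(T_p+\xi I)e\rangle+\langle e',(T_p+\xi I)e'\rangle=2\sum_S\langle e_S,(T_S+\xi I)e_S\rangle.$$

The second term on the left is nonnegative, and the last bound in (5.2) follows. □

**Proof of Theorem 3.1, part 1.** The storage is given by (5.1). It remains to construct $y$.

Let $\mu$ be the smallest grid point with $\mu\ge\lambda_k$. Put $B=T_k+\mu I\succ0$, $\|y\|_B^2=\langle y,By\rangle$ and $x=x_k(\mu)$, so that $\|x\|\le1$. For every $y\in\mathbf R^k$,

$$q(Q_ky)=\tfrac12\|y-x\|_B^2+\tfrac12\mu(1-\|y\|^2)-\tfrac12\|x\|_B^2-\tfrac12\mu.$$

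The first two terms are nonnegative at $y=h_k$. Therefore

$$q(Q_ky)-q(s_k)\le\tfrac12\|y-x\|_B^2+\tfrac12\mu(1-\|y\|^2). \tag{5.3}$$

Lemma 5.1, with $\xi=\mu$ and $p=k$, gives $\tilde x$ with $\|\tilde x\|\le1$ and $\|\tilde x-x\|_B\le2\eta$. If $\mu=\eta$, take $y=\tilde x$. The right-hand side of (5.3) is then at most $2\eta^2+\eta/2\le\epsilon$.

Otherwise $\nu=\mu-\eta$ is a grid point with $\theta_k-\eta<\nu<\lambda_k$. In particular $\lambda_k>0$, so $\|h_k\|=1$. There are two cases.

*Case 1: $\nu>\theta_k$.* Let $u=x_k(\nu)$, so that $\|u\|>1$. As $B(u-x)=\eta u$ and $B\succ\eta I$, we have $\|u-x\|_B\le\sqrt\eta\,\|u\|$. Let $\tilde u$ be given by Lemma 5.1 with $\xi=\nu$. Take $y=(1-\alpha)\tilde x+\alpha\tilde u$, where $\alpha$ is the largest number in $[0,1]$ for which $\|y\|\le1$. Either $\|y\|=1$, or $y=\tilde u$ and $\|y\|\ge1-\eta$.

*Case 2: $\nu\le\theta_k$.* Let $p<k$ be the number of indices $j\le k$ with $\theta_j<\nu$. Let $u\in\mathbf R^k$ consist of $-\gamma_p(T_p+\nu I)^{-1}e_p$, followed by a one and then by zeros. If $p=0$, this means $u=e_1$. The number $\langle u,(T_k+\nu I)u\rangle$ is the last pivot of $T_{p+1}+\nu I$. It is nonpositive, because that matrix is not positive definite while $T_p+\nu I$ is. Hence $\|u\|_B\le\sqrt\eta\,\|u\|$. Obtain $\tilde u$ by applying Lemma 5.1, with $\xi=\nu$, to the first $p$ entries of $u$ if there are any. As $q_{p+1}$ is stored, $Q_k\tilde u$ is recoverable. Take $y=\tilde x+\alpha\tilde u$, with $\alpha\ge0$ such that $\|y\|=1$.

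In both cases $Q_ky$ is feasible and recoverable, and $1-\|y\|^2\le2\eta$. By (5.2),

$$\|\tilde u-u\|_B^2\le(4\eta^2+\eta^3)\|u\|^2\le5\eta^2\|u\|^2.$$

Also $\alpha\|\tilde u\|\le\|y\|+\|\tilde x\|\le2$, so $\alpha\|u\|\le2/(1-\eta)$. The triangle inequality and $\eta\le1/32$ now give

$$\|y-x\|_B\le2\eta+\frac{2}{1-\eta}\big(\sqrt\eta+\sqrt5\,\eta\big)\le4\sqrt\eta.$$

Thus the right-hand side of (5.3) is at most $9\eta\le\epsilon$. □

This proof uses (2.2) only through $\lambda_k\le\Lambda$. Part 1 therefore holds with any upper bound on the multiplier in place of $\Lambda$, however large the positive eigenvalues of $H$ may be.

### 5.2 Less storage away from the hard case

Suppose now that $\lambda_*-\theta\ge1/\kappa$, where $\kappa\ge1/\epsilon$. We shall see that, until GLTR has converged, few Ritz values can be much closer to the leftmost one than $-\lambda_*$ is. These few can be kept explicitly, and the rest need only a short range of shifts.

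The vector $Q_jx_j(\lambda_*)$ is the $j$-th conjugate-gradient iterate for $(H+\lambda_*I)s=-g$. These iterates increase in norm (Steihaug, 1983, Theorem 2.1). Hence, as is well known,

$$\|x_j(\lambda_*)\|\le1\quad\text{and}\quad\lambda_j\le\lambda_*. \tag{5.4}$$

At step $j$, let $0=\zeta_1<\zeta_2<\cdots<\zeta_j\le2$ be the eigenvalues of $T_j+\theta_jI$.

**Lemma 5.2** Suppose that $0<\rho<w$ and

$$\rho\prod_{i=1}^j\frac{\zeta_i+w}{\zeta_i+\rho}\ge\frac{2\kappa}{\epsilon}. \tag{5.5}$$

If either $\lambda_*\ge\theta_j+w$ or $w\le\epsilon/2$, then $q(s_j)\le q_*+\epsilon/2$.

**Proof.** For $\xi>\theta_j$, (2.4) and Cramer's rule give

$$R(\xi):=\|(H+\xi I)Q_jx_j(\xi)+g\|=\gamma_j|\langle e_j,x_j(\xi)\rangle|=\frac{\gamma_0\gamma_1\cdots\gamma_j}{\det(T_j+\xi I)}.$$

The middle expression shows that $R(\theta_j+\rho)\le1/\rho$. Let $\mu=\max(\lambda_*,\theta_j+w)$. The last expression and (5.5) then give $R(\mu)\le\epsilon/(2\kappa)$. With $s(\mu)=-(H+\mu I)^{-1}g$, it follows that

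$$\|Q_jx_j(\mu)-s(\mu)\|\le\epsilon/2. \tag{5.6}$$

If $\mu=\lambda_*$, then $s(\mu)=s_*$, and $Q_jx_j(\mu)$ is feasible by (5.4). The Lipschitz bound on $q$ gives the result.

Otherwise $w\le\epsilon/2$ and $\theta_j<\lambda_j\le\lambda_*<\mu=\theta_j+w$, so that $\mu-\lambda_j\le\epsilon/2$. The function $\xi\mapsto\langle g,Q_jx_j(\xi)\rangle$ is increasing. Using the optimality conditions for $s_j$, and then (5.6), we obtain

$$q(s_j)=\tfrac12\langle g,Q_jx_j(\lambda_j)\rangle-\tfrac12\lambda_j\le\tfrac12\langle g,s(\mu)\rangle-\tfrac12\mu+\tfrac12\epsilon\le q_*+\tfrac12\epsilon.$$

The last inequality is weak duality. □

Define

$$W=\log_2\frac{8\kappa}{\epsilon^2},\quad J=\Big\lceil\frac{10W}{\epsilon}\Big\rceil,\quad r=\Big\lceil\log_2\frac{2\sqrt J}{\epsilon}\Big\rceil,\quad K=1+\Big\lceil\sqrt{W/r}\,\Big\rceil,\quad p=\Big\lceil\frac W{K-1}\Big\rceil.$$

Let $j_*$ be the first step with $q(s_j)\le q_*+\epsilon/2$. It exists, because $s_*$ lies in the final Krylov space. The method will not need to know it.

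**Lemma 5.3** We have $j_*\le J$. If $p<j<j_*$, then $\lambda_*<\theta_j+2^K\zeta_{p+1}$.

**Proof.** Take $\rho=\epsilon/4$ and $w=\epsilon/2$. Every factor in (5.5) is at least $1+\epsilon/9\ge e^{\epsilon/10}$. So (5.5) holds at step $J$, if the process gets that far, and $j_*\le J$.

For $p<j<j_*$, take $\rho=\max(\zeta_{p+1},2^{-K-1}\epsilon)$ and $w=2^K\rho$. The first $p+1$ factors in (5.5) are at least $2^{K-1}$, and the others are at least one. The left-hand side is therefore at least $\frac14\epsilon\,2^{(K-1)p}\ge2\kappa/\epsilon$. As $j<j_*$, both alternatives in Lemma 5.2 must fail. So $w>\epsilon/2$, which forces $\rho=\zeta_{p+1}$, and $\lambda_*<\theta_j+w$. □

For $j\le p$, let $\mathcal U_j=\mathbf R^j$. For $j>p$, let $\mathcal U_j$ be spanned by the $p$ leftmost eigenvectors of $T_j$ and the vectors

$$(T_j+\sigma_iI)^{-a}e_1\quad\text{and}\quad(T_j+\sigma_iI)^{-a}e_j,\qquad\sigma_i=\theta_j+2^i\zeta_{p+1},\quad0\le i\le K,\quad1\le a\le r.$$

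In either case

$$\dim\mathcal U_j\le p+2r(K+1)\le3\sqrt{Wr}+6r+1. \tag{5.7}$$

Compressing onto a space of this kind is the idea of Casulli and Simunec (2024). Here the shifts are chosen afresh at each step, and Lemma 5.3 limits their range.

> **Algorithm 5.2: One pass with adaptive compression**
>
> Set $\mathcal V_0=\{0\}$ and $s=0$. For $j=1,2,\dots$, until told to stop:
>
> 1. Perform the Lanczos step (2.4). Let $\mathcal V_j^+=\mathcal V_{j-1}\times\mathbf R\subseteq\mathbf R^j$, and let $P_j$ be the orthogonal projector onto it.
> 2. Minimize $q(Q_jh)$ over $h\in\mathcal V_j^+$ with $\|h\|\le1$. If the value is below $q(s)$, replace $s$ by $Q_jh$.
> 3. Set $\mathcal V_j=P_j\,\mathcal U_j$, and keep a basis of $Q_j\mathcal V_j$ in place of that of $Q_{j-1}\mathcal V_{j-1}$.

Steps 2 and 3 need only scalar computations with $T_j$, and linear combinations of $q_j$ and the stored basis.

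**Proof of Theorem 3.1, part 2.** If $\ln\kappa>L^3$, use part 1 with $t=0$. Otherwise $W=O(\ln\kappa)$ and $r=O(L)$. Since $\ln\kappa\ge L$, (5.7) shows that Algorithm 5.2 has storage $O(\sqrt{L\ln\kappa})$.

Let $k'=\min(k,j_*)$, $y=h_{k'}$ and $\lambda=\lambda_{k'}$. Write $y^{(j)}$ for the first $j$ entries of $y$. We claim that

$$\operatorname{dist}(y^{(j)},\mathcal U_j)\le2^{-r}\qquad(j<k'). \tag{5.8}$$

This is trivial for $j\le p$. For $j>p$ we have $(T_j+\lambda I)y^{(j)}\in\operatorname{span}\{e_1,e_j\}$. Moreover $\theta_j<\lambda<\sigma_K$, by (5.4) and Lemma 5.3.

Let $i$ be the least index with $\sigma_i\ge\lambda$, and put $F=(\sigma_i-\lambda)(T_j+\sigma_iI)^{-1}$. The eigenvalues of $F$ are $(\sigma_i-\lambda)/(\zeta+2^i\zeta_{p+1})$, where $\zeta$ runs through $\zeta_1,\dots,\zeta_j$. If $i\ge1$, they all lie in $[0,\frac12]$. If $i=0$, this is true of those with $\zeta\ge\zeta_{p+1}$. By Lemma 4.1, $y^{(j)}-F^ry^{(j)}\in\mathcal U_j$. The part of $F^ry^{(j)}$ along the $p$ leftmost eigenvectors is also in $\mathcal U_j$, and the remainder has norm at most $2^{-r}$. This proves (5.8).

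For any $u\in\mathcal U_j$,

$$\|y^{(j)}-P_ju\|^2=\operatorname{dist}(y^{(j)},\mathcal V_j^+)^2+\|P_j(y^{(j)}-u)\|^2.$$

Also $\operatorname{dist}(y^{(j)},\mathcal V_j^+)=\operatorname{dist}(y^{(j-1)},\mathcal V_{j-1})$. Thus each compression before step $k'$ adds at most $4^{-r}$ to the squared distance, and

$$\|y-P_{k'}y\|\le\sqrt J\,2^{-r}\le\epsilon/2.$$

The vector $P_{k'}y$ is admissible in Step 2 of iteration $k'$, so $q(s)\le q(s_{k'})+\epsilon/2$. Finally, $q(s_{k'})\le q(s_k)+\epsilon/2$ by the definition of $j_*$. □

### 5.3 The hard case

Perturbing the gradient, and adding a second Krylov space from a random vector, are both devices of Carmon and Duchi (2018, Section 2.5). We combine them with Theorem 3.1.

**Proof of Theorem 3.3.** Let $v$ be the random vector, and let $u$ be a unit eigenvector for $-\theta$.

For parts 1 and 2, replace $g$ by $\tilde g=g+\frac14\epsilon\Lambda\Delta\,v$. This changes $q$ by at most $\frac14\epsilon\Lambda\Delta^2$ on the ball. With probability one, $\langle u,\tilde g\rangle\ne0$. By Theorem 2.2, the perturbed problem is then solved when the Lanczos process terminates, after at most $d$ steps. Apply Theorem 3.1 to it, with $\epsilon/4$ and $2\Lambda$ in place of $\epsilon$ and $\Lambda$. The total error is at most $\epsilon\Lambda\Delta^2$, which proves part 1.

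For $n\ge3$, the density of $\langle u,v\rangle$ is at most $\sqrt{n/(2\pi)}$. So, with probability at least $1-\beta$,

$$|\langle u,\tilde g\rangle|\ge\frac{\beta\epsilon\Lambda\Delta}{4\sqrt n}.$$

By (2.3), we may then use Theorem 3.1, part 2, with $\kappa=8\sqrt n/(\beta\epsilon)$. This proves part 2.

For part 3, run the process to termination from $g$, say in $k$ steps, and then separately from $v$. Keep every $(t+1)$-st vector of each run, as in Section 4. With probability one, the second tridiagonal matrix has leftmost eigenvalue $-\theta$, and its eigenvector gives a recoverable unit eigenvector $\hat u$ of $H$.

If $\lambda_k\ge\theta$, then $s_k$ satisfies Theorem 2.1. Otherwise $\theta>\lambda_k>\theta_k$. Then $-\theta$ is not an eigenvalue of $T_k$, so $\hat u$ is orthogonal to the range of $Q_k$, which is invariant. Also $\|x_k(\theta)\|<\Delta$. Hence

$$Q_kx_k(\theta)+\big(\Delta^2-\|x_k(\theta)\|^2\big)^{1/2}\hat u$$

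satisfies Theorem 2.1. In either case, one application of Horner's rule forms the solution. □

## 6 Can less storage suffice?

We hide the multiplier in the last diagonal entry of a tridiagonal Hessian. Tridiagonal examples are classical in lower bounds on the number of products (Nemirovski and Yudin, 1983). Here they force a method to keep, until its last step, enough vectors for $N$ different solutions.

**Proof of Theorem 3.2.** Put $a=60/L$. The bound on $N$ gives $a\le1$ and $N\le a^{-2}$. For $1\le i<k$, let

$$\zeta_i=e^{-ia},\qquad b_i=\begin{cases}\zeta_i/\sqrt{2N}&\text{if }i\le N,\\ \zeta_i/\sqrt{2k}&\text{if }i>N.\end{cases}$$

Apply the Lanczos process to $\operatorname{diag}(\zeta_i)$, starting from $b$. This gives a tridiagonal matrix $B$ of order $k-1$ with nonzero off-diagonal entries. Its eigenvalues are the $\zeta_i$, and $g'=\|b\|e_1$ has components $b_i$ in an orthonormal eigenbasis. With $\gamma=e^{-24/a}$, the $N$ problems are

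$$H_j=\begin{pmatrix}B&\gamma e_{k-1}\\ \gamma e_{k-1}^T&-\zeta_j\end{pmatrix},\qquad g=\begin{pmatrix}g'\\0\end{pmatrix},\qquad\Delta=1\qquad(1\le j\le N).$$

We have $\|H_j\|\le2$ and $\|g\|\le1$, so $\Lambda=3$ is valid. No off-diagonal entry of $H_j$ vanishes. Hence each problem is in the easy case, and the Lanczos process terminates at step $k$.

*The outputs lie in a small subspace.* For $i\le k-1$, the $i$-th product is applied to a vector in $\operatorname{span}\{e_1,\dots,e_i\}$, on which all the $H_j$ agree. So the method behaves identically on the $N$ problems until it asks for its $k$-th product, say with the vector $v$. Let $\mathcal E$ be the span of the registers at that moment, together with $H_1v$ and $e_k$. Each $H_j-H_1$ is a multiple of $e_ke_k^T$. Thus every output lies in

$$\mathcal E+H_1\mathcal E+\cdots+H_1^t\mathcal E,$$

whose dimension is at most $(m+2)(t+1)$. If the method stops before a $k$-th product, its outputs coincide. It therefore suffices to show that the $N$ outputs are linearly independent.

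*The outputs are close to known vectors.* Let $c_j=-(B+\zeta_jI)^{-1}g'$. Then $\|c_j\|^2\le\sum_i(b_i/\zeta_i)^2\le1$. Write $y'$ for the first $k-1$ entries of $y$. If $\gamma$ is replaced by zero, the $j$-th objective becomes, up to a constant,

$$\tfrac12\langle y'-c_j,(B+\zeta_jI)(y'-c_j)\rangle+\tfrac12\zeta_j(1-\|y\|^2).$$

The minimum of this expression on the ball is zero. Replacing $\gamma$ by zero changes the objective on the ball by at most $\gamma/2$. Since $3\epsilon\le\gamma$, the $j$-th output $y_j$ satisfies

$$\|y_j'-c_j\|^2\le2(3\epsilon+\gamma)/\zeta_N\le4\gamma/\zeta_N. \tag{6.1}$$

*These vectors are far from dependent.* In the eigenbasis of $B$, the first $N$ rows of $(c_1\cdots c_N)$ form the matrix

$$-(8N)^{-1/2}Z^{1/2}CZ^{-1/2},\qquad Z=\operatorname{diag}(\zeta_1,\dots,\zeta_N),\qquad C_{ij}=\operatorname{sech}\tfrac12a(i-j).$$

We use the Fourier integral $\operatorname{sech}(x/2)=\int_{\mathbf R}\operatorname{sech}(\pi\omega)e^{\mathrm ix\omega}\,d\omega$. Restricting it to $|\omega|\le\pi/a$ gives, for any real vector $z$,

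$$\langle z,Cz\rangle=\int_{\mathbf R}\operatorname{sech}(\pi\omega)\Big|\sum_jz_je^{\mathrm ija\omega}\Big|^2d\omega\ge\frac{2\pi}a\operatorname{sech}(\pi^2/a)\|z\|^2\ge2\pi e^{-\pi^2/a}\|z\|^2.$$

The square of the smallest singular value of $(c_1\cdots c_N)$ is therefore at least $\pi^2\zeta_Ne^{-2\pi^2/a}/(2N)$. If the outputs were dependent, (6.1) would bound it above by $4N\gamma/\zeta_N$. Now $\zeta_N\ge e^{-1/a}$ and $N^2\le a^{-4}\le e^{2/a}$. So we would have

$$\gamma\ge\frac{\pi^2}8\,\frac{\zeta_N^2}{N^2}\,e^{-2\pi^2/a}\ge\frac{\pi^2}8\,e^{-(2\pi^2+4)/a}>e^{-24/a},$$

which is a contradiction.

*The problems have the stated conditioning.* There is nothing to prove if $\kappa=\infty$, so let $k=N+1$. For $H_j$ we have $\zeta_j\le\theta\le2$. A unit leftmost eigenvector $u$ satisfies $u'=-\gamma u_k(B+\theta I)^{-1}e_N$. As $\gamma\le\zeta_N$, this gives $|u_k|\ge1/\sqrt2$. By Cramer's rule,

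$$|\langle g,u\rangle|=\frac{|u_k|\,\gamma\,\Gamma}{\det(B+\theta I)}\ge\frac{\gamma\,\Gamma}{\sqrt2\,3^N},$$

where $\Gamma$ is the product of $\|b\|$ and the $N-1$ superdiagonal entries of $B$.

The Lanczos recurrence shows that $\Gamma=\|\chi(B)g'\|$ for a monic polynomial $\chi$ of degree $N-1$. Lagrange interpolation and the Cauchy–Schwarz inequality give

$$1=\sum_{i=1}^N\frac{\chi(\zeta_i)}{\prod_{l\ne i}(\zeta_i-\zeta_l)}\le\frac{\sqrt N\,\Gamma}{\min_i\big(b_i\prod_{l\ne i}|\zeta_i-\zeta_l|\big)}.$$

Here $|\zeta_i-\zeta_l|\ge\zeta_N(1-e^{-a|i-l|})$, and

$$\sum_{l\ge1}\ln(1-e^{-al})\ge\frac1a\int_0^\infty\ln(1-e^{-x})\,dx=-\frac{\pi^2}{6a}.$$

Hence $\Gamma\ge e^{-aN^2-\pi^2/(3a)}/(\sqrt2\,N)$. Using (2.3), $\ln(6N3^N)\le3.1N$ and $2N\le aN^2+1/a$, we conclude that

$$\ln\frac{\Lambda}{\lambda_*-\theta}\le3.1N+aN^2+\frac{24+\pi^2/3}a\le3aN^2+\frac{30}a=\frac{180N^2}L+\frac L2\le\ln\kappa.$$

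The last step uses $N^2\le L\ln\kappa/361$ and $L\le\ln\kappa$. □

## 7 Perspectives and conclusions

To a fixed accuracy in the model value, the conclusions of Theorem 2.2 can be reached without keeping the Lanczos basis and without generating it again. The least storage for one deterministic pass grows like $\sqrt{\log(1/\epsilon)\log\kappa}$ as the problem approaches the hard case. It stops growing, at order $\log^2(1/\epsilon)$, once $\log\kappa$ reaches $\log^3(1/\epsilon)$.

Our results have several limits. The lower bound concerns deterministic methods that work from $g$, and its examples are indefinite. We do not claim that Theorem 3.3 is optimal among randomized methods, or that our bounds are sharp for convex problems or for $\kappa<1/\epsilon$. When $t$ is much larger than $\log(1/\epsilon)$, there is a gap between part 1 of Theorem 3.1 and Theorem 3.2.

Finally, the constants are far from the best possible, and we report no numerical experiments. As with Theorem 2.2, the arithmetic is assumed exact. The running sums (4.2) and the use of Horner's rule may be very ill conditioned. Algorithm 5.2 uses neither, and seems the better starting point for an analysis of rounding errors.

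## References

H. Al Daas and N. I. M. Gould. Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems. arXiv:2511.11135, 2025.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, **38**(4), 1227–1248, 2017.

Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. *Advances in Neural Information Processing Systems*, **31**, 2018.

A. A. Casulli, D. Kressner, and N. Shao. Lanczos with compression for symmetric eigenvalue problems. arXiv:2602.20948, 2026.

A. A. Casulli and I. Simunec. A low-memory Lanczos method with rational Krylov compression for matrix functions. arXiv:2403.04390, 2024.

T. Chen. The Lanczos algorithm for matrix functions: a handbook for scientists. arXiv:2410.11090, 2024.

J.-P. Dussault, T. Migot, and D. Orban. Scalable adaptive cubic regularization methods. *Mathematical Programming*, **207**, 191–225, 2024.

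A. Frommer and P. Maass. Fast CG-based methods for Tikhonov–Phillips regularization. *SIAM Journal on Scientific Computing*, **20**(5), 1831–1850, 1999.

D. M. Gay. Computing optimal locally constrained steps. *SIAM Journal on Scientific and Statistical Computing*, **2**, 186–197, 1981.

N. I. M. Gould, S. Lucidi, M. Roma, and Ph. L. Toint. Solving the trust-region subproblem using the Lanczos method. *SIAM Journal on Optimization*, **9**(2), 504–525, 1999. Theorem numbers refer to Report 97/11, June 1997.

L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, **73**(2), 325–348, 1987.

W. W. Hager. Minimizing a quadratic over a sphere. *SIAM Journal on Optimization*, **12**(1), 188–208, 2001.

Z. Jia and F. Wang. The convergence of the generalized Lanczos trust-region method for the trust-region subproblem. *SIAM Journal on Optimization*, **31**(1), 887–914, 2021.

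A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, Chichester, 1983.

M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM Journal on Computing*, **2**(1), 60–66, 1973.

D. C. Sorensen. Newton's method with a model trust region modification. *SIAM Journal on Numerical Analysis*, **19**(2), 409–426, 1982.

T. Steihaug. The conjugate gradient method and trust regions in large scale optimization. *SIAM Journal on Numerical Analysis*, **20**(3), 626–637, 1983.

Ph. L. Toint. Towards an efficient sparsity exploiting Newton method for minimization. *In* I. S. Duff, ed., 'Sparse Matrices and Their Uses', Academic Press, London, 1981.

L.-H. Zhang and C. Shen. A nested Lanczos method for the trust-region subproblem. *SIAM Journal on Scientific Computing*, **40**(4), A2005–A2032, 2018.

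L.-H. Zhang, C. Shen, and R.-C. Li. On the generalized Lanczos trust-region method. *SIAM Journal on Optimization*, **27**(3), 2110–2142, 2017.
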